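\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{proposition}{\bf{Proposition}}
\newtheorem{condition}{\bf{Assumption}}
\newtheorem{definition}{\bf{Definition}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{problem}{\bf{Problem}}
\newtheorem{remark}{\bf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large Exact Resilience of Linear Closed Loops Against Adaptive DoS Attacks over Random Digraphs: A Converse to the Frequency and Duration Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resilience of distributed optimization against Denial-of-Service (DoS) attacks is usually established with multiple Lyapunov functions, which give sufficient bounds on the frequency and duration of attacks. This paper proves a converse. The closed loop is linear with compact parameter uncertainty, and its digraph follows a finite irreducible Markov chain. The attacker observes the chain and obeys frequency and duration budgets on every time window, with arbitrary finite bursts. We show that the worst-case exponent, almost sure or of any positive moment, equals the best bound given by homogeneous Lyapunov functions, provided that these are chosen separately for each irreducible block of the closed loop. Applied block by block, the usual conditions are therefore necessary and sufficient for exponential convergence at a burst-independent rate. Without the decomposition they can be conservative by an arbitrarily large factor. For irreducible loops, the Lyapunov bound on moment overshoot has the exact exponential order in the burst size. For polytopic uncertainty, we obtain a complete hierarchy of linear matrix inequalities. For smooth nonlinear algorithms with a common equilibrium and an irreducible linearization, the same formula gives the exact asymptotic rate.
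\end{abstract}

\section{Introduction}

Distributed optimization algorithms run over links that fail at random and that can be jammed. Feng and Hu \cite{FengHu} studied both effects for heterogeneous linear agents. In their model the digraph follows a Markov chain. In any window of length $\tau$, an attacker may interrupt communication at most $N_0+\tau/T_f$ times and for a total time of at most $T_0+\tau/T_a$.

Their analysis follows a pattern shared by much of the DoS literature. One finds a Lyapunov function $V_a$ that decays at rate $\lambda_a$ without attack, a function $V_b$ that grows at rate at most $\lambda_b$ under attack, and a factor $\mu$ lost per attack in passing between them. Exponential convergence follows if, for some $\eta^*\in(0,\lambda_a)$,
\begin{equation}
T_f>\frac{\ln\mu}{\eta^*},\qquad T_a>\frac{\lambda_a+\lambda_b}{\lambda_a-\eta^*}. \label{FD}
\end{equation}

These conditions do not tell us how resilient an algorithm really is. They charge a fixed price for each attack and each second of jamming, whenever it occurs. One might therefore expect them to be conservative however well the functions are chosen. We show that for linear closed loops, and for an attacker who sees the current digraph, the only loss comes from treating a reducible system as a whole.

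\subsection{Related Literature Review}

\textit{Resilience Against DoS Attacks}: frequency and duration budgets appear in the work of De Persis and Tesi \cite{DPT}. The analysis behind (\ref{FD}) goes back to the average dwell-time theorem of Hespanha and Morse \cite{HM} and its extension to unstable modes \cite{Zhai}. Tight bounds are known for specially designed controllers \cite{FT}. For a given closed loop, sharper sufficient conditions under long-run jamming constraints are obtained in \cite{CIH} by lifting and linear programming.

\textit{Converse Lyapunov Theorems}: converses are classical for arbitrary switching \cite{MP} and for minimum dwell time \cite{Wirth}. The closest result to ours is due to Della Rossa and Tanwani \cite{DRT}. For deterministic systems, including nonlinear ones, they prove that the Hespanha--Morse inequalities are equivalent to a tailored stability notion. That notion requires an estimate over \emph{all} switching signals, with a fixed factor per switch. It thus assumes that a price per switch exists. Our main task is to derive such prices from stability under the admissible signals alone.

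\textit{Products of Matrices}: products with frequency constraints on sliding windows are studied in \cite{Koz}. Without randomness, our convexity argument is close to those for Lyapunov spectra \cite{DJF} and for the joint spectrum \cite{BS}, and we borrow from these works the idea of joining long products by short connecting words. Without an attacker, it is known that irreducibility makes every initial vector grow at the top rate \cite{FK}, and that almost sure stability is tied to stability of small moments \cite{FLF}. We need both facts uniformly over adaptive strategies, under which the matrices are neither independent nor stationary. The use of prices parallels Lagrangian duality for constrained Markov decision processes \cite{Altman}.

\subsection{Main Contributions}

All results concern an attacker who observes the Markov chain and may use any finite burst allowance.

(1) For uncertain linear closed loops, the worst-case exponent equals the largest of the optimal Lyapunov bounds of the irreducible blocks (Theorem~\ref{T1}). This holds almost surely and for every positive moment, with any finite number of budgets. In particular, (\ref{FD}) is necessary and sufficient block by block (Corollary~\ref{C1}). To our knowledge, no such converse was available.

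(2) For irreducible loops, the Lyapunov estimate of the moment overshoot has the exact exponential order for large bursts (Theorem~\ref{T2}).

(3) For polytopic uncertainty, resilience can always be certified by linear matrix inequalities (LMIs) of sufficiently high degree (Theorem~\ref{T3}).

(4) For smooth nonlinear closed loops with a common equilibrium and an irreducible linearization, the formula gives the exact worst-case rate of convergent trajectories. If its value is positive, an admissible attack prevents convergence almost surely (Theorem~\ref{T4}).

The main difficulty is the almost sure case. The attacker can steer the state into a dangerous direction only with some fixed probability, which may be small. We overcome this with an attack that monitors its own progress and restarts as soon as it falls behind (Lemma~\ref{L4}).

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

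The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced norm. Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $e_i$ is a coordinate vector. The indicator of an event $\mathcal E$ is $1_{\mathcal E}$. Constants $C$ may change from line to line.

\subsection{Random Communication Network}

The digraph at time $t$ is indexed by a right-continuous Markov chain $r(t)$ on a finite set $\mathcal S$, with generator $(\gamma_{rr'})$. The chain is Markov with respect to a filtration $(\mathcal F_t)$, which may also contain private randomness of the attacker.

\begin{condition}\label{A1}
The chain $r(t)$ is irreducible.
\end{condition}

This assumption is in force throughout. A fixed network corresponds to $|\mathcal S|=1$.

\subsection{DoS Attack Model}

Let $\mathcal M$ be a finite set of attack patterns, where $0\in\mathcal M$ means that the attacker is idle. An attack signal $\delta(t)\in\mathcal M$ is adapted and right-continuous, has finitely many switches on bounded intervals, and has a given previous value $\delta(0^-)$. Its cost on $[s,t)$ is the vector
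\begin{equation}
c(s,t)=\int_s^t\ell_{\delta(u)}\,du+\sum_{s\le u<t}\kappa_{\delta(u^-)\delta(u)}.
\end{equation}
Here $\ell_m,\kappa_{mm'}\in\R^d_+$ satisfy $\ell_0=0$, $\kappa_{mm}=0$ and $\kappa_{mm''}\le\kappa_{mm'}+\kappa_{m'm''}$.

\begin{definition}[Admissible Attack]
Given a budget $\rho>0$ and a burst allowance $\nu\ge0$ in $\R^d$, an attack is $(\rho,\nu)$-admissible if, on every sample path,
\begin{equation}
c(s,t)\le\nu+\rho(t-s),\qquad 0\le s\le t. \label{budget}
\end{equation}
\end{definition}

The model of \cite{FengHu}, called the \emph{blackout model} below, has $\mathcal M=\{0,1\}$, $\kappa_{01}=(1,0)^T$, $\kappa_{10}=0$, $\ell_1=(0,1)^T$, $\rho=(1/T_f,1/T_a)^T$ and $\nu=(N_0,T_0)^T$. For attacks on individual links, $\mathcal M$ consists of sets of links and each link has two budget components. Average dwell time corresponds to $d=1$, $\ell_m=0$ and $\kappa_{mm'}=1$ for $m\neq m'$.

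\subsection{Closed-Loop Multi-Agent Model}

We study the system
\begin{equation}
\dot x(t)=A(t)x(t),\qquad A(t)\in\mathcal A_{\delta(t),r(t)}, \label{sys}
\end{equation}
where each $\mathcal A_{m,r}\subset\R^{n\times n}$ is nonempty and compact, and $A(t)$ is progressively measurable. Let $K$ bound the norms of all these matrices. The transition matrix satisfies
\begin{equation}
e^{-K(t-s)}\|v\|\le\|\Phi(t,s)v\|\le e^{K(t-s)}\|v\|. \label{growth}
\end{equation}

The model arises as follows. Let $N$ linear agents minimize $\sum_if_i$ over $\R^q$, where $f_i$ is $C^2$ with Hessian between $\iota I$ and $lI$, $0<\iota\le l$. Write $y^*$ for the minimizer and $\tilde f(y)=\sum_if_i(y_i)$. If the controllers are linear in the states and gradients, the stacked state obeys
\[
\dot\chi=\mathbf A_{\delta,r}\chi+\mathbf B_{\delta,r}\nabla\tilde f(\mathbf C\chi).
\]
Suppose that a point $\bar\chi$ with optimal output is an equilibrium of every mode. Then $x=\chi-\bar\chi$ satisfies (\ref{sys}) with
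\begin{equation}
\mathcal A_{m,r}=\{\mathbf A_{m,r}+\mathbf B_{m,r}H\mathbf C: H\in\mathcal H\}, \label{sector}
\end{equation}
where $\mathcal H$ is the set of symmetric matrices $\mathrm{diag}\{H_1,\dots,H_N\}$ with spectrum in $[\iota,l]$. If the initialization fixes a conserved linear quantity, $x$ is restricted to the corresponding invariant subspace.

For given quadratic costs, $\mathcal H$ is replaced by one matrix and the model is exact. The full set $\mathcal H$ describes exactly the class of time-varying costs with these Hessian bounds and fixed gradients at $y^*$. For one fixed non-quadratic cost it is an outer model, and Theorem~\ref{T4} treats that case separately.

\begin{remark}
The algorithms of \cite{FengHu} use $\dot\varrho_i=-\nabla f_i(y_i)$ during an attack. They have a common optimal equilibrium only if every local gradient vanishes at $y^*$. Otherwise, (\ref{sys}) describes the difference of two trajectories of their time-based algorithm.
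\end{remark}

System (\ref{sys}) is \emph{irreducible} if its matrices have no common invariant subspace other than $\{0\}$ and $\R^n$. In general, an orthonormal basis adapted to a maximal chain of invariant subspaces makes all the matrices block upper triangular. Each diagonal position $k$ then defines an irreducible system of the form (\ref{sys}), which we call a \emph{block}.

\subsection{Main Objective}

A \emph{strategy} is a pair $(\delta,A)$, so the uncertainty is also treated in the worst case. An \emph{initial condition} is a deterministic triple $(x(0),r(0),\delta(0^-))$ with $x(0)\ne0$. Define
\begin{align*}
\Lambda_p(\rho)&=\sup\ \limsup_{t\to\infty}\frac1{pt}\ln\E\|x(t)\|^p,\quad p>0,\\
\Lambda_0(\rho)&=\sup\ \operatorname*{ess\,sup}\ \limsup_{t\to\infty}\frac1t\ln\|x(t)\|.
\end{align*}
The outer suprema run over all $\nu$, all $(\rho,\nu)$-admissible strategies and all initial conditions. The system is \emph{$p$-resilient} at $\rho$ if $\Lambda_p(\rho)<0$. As in \cite{FengHu}, the rate must be independent of the burst allowance. The case $p=2$ is mean-square resilience, and $p=0$ is almost sure resilience.

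\begin{problem}
Determine $\Lambda_p(\rho)$, and decide whether conditions of the form (\ref{FD}) recognize every resilient system.
\end{problem}

\section{Exact Resilience Against DoS Attacks over Random Networks}

\subsection{The Converse Theorem}

For a family of functions $V_{m,r}$, write
\[
\mathcal DV_{m,r}(x)=\max_{A\in\mathcal A_{m,r}}\nabla V_{m,r}(x)^TAx+\sum_{r'}\gamma_{rr'}V_{m,r'}(x).
\]
A function $V$ has \emph{degree} $p>0$ if it is positive and $C^1$ outside the origin, and $V(hx)=|h|^pV(x)$ for all real $h$.

\begin{definition}[Certificate]
A certificate of degree $p$ with parameters $(\lambda,\theta)\in\R\times\R^d_+$ is a family of functions $V_{m,r}$ of degree $p$ such that, for all $m,m',r$,
\begin{subequations}\label{cert}
\begin{align}
\mathcal DV_{m,r}&\le p(\lambda+\theta^T\ell_m)V_{m,r}, \label{flow}\\
V_{m',r}&\le e^{p\theta^T\kappa_{mm'}}V_{m,r}. \label{jump}
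\end{align}
\end{subequations}
Let $\Gamma_p(\rho)$ be the infimum of $\lambda+\theta^T\rho$ over all certificates of degree $p$, and let $\Gamma_0=\inf_{p>0}\Gamma_p$. The same quantities for block $k$ are denoted by $\Gamma^k_p$.
\end{definition}

A strategy is \emph{pure} if it is a Borel function of time and of the path of $r$ up to that time.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, for every $p\ge0$ and $\rho>0$,
\begin{equation}
\Lambda_p(\rho)=\max_k\Gamma_p^k(\rho), \label{main}
\end{equation}
and $\Lambda_0(\rho)=\lim_{p\downarrow0}\Lambda_p(\rho)$.

If (\ref{sys}) is irreducible and $g<\Lambda_p(\rho)$, there is a $\nu$ with the following property. From every initial condition, some pure $(\rho,\nu)$-admissible strategy gives $\liminf_t(pt)^{-1}\ln\E\|x(t)\|^p\ge g$ if $p>0$, and $\liminf_t t^{-1}\ln\|x(t)\|\ge g$ almost surely if $p=0$.
\end{theorem}

\begin{corollary}\label{C1}
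In the blackout model, (\ref{sys}) is $p$-resilient, $p>0$, if and only if each block has functions $V_{0,r},V_{1,r}$ of degree $p$ and constants $\lambda_a>0$, $\lambda_b\ge-\lambda_a$, $\mu\ge1$, $\eta^*\in(0,\lambda_a)$ that satisfy (\ref{FD}) and
\begin{equation}
\begin{gathered}
\mathcal DV_{0,r}\le-\lambda_aV_{0,r},\qquad \mathcal DV_{1,r}\le\lambda_bV_{1,r},\\
V_{0,r}\le V_{1,r}\le\mu V_{0,r}.
\end{gathered}\label{pair}
\end{equation}
It is almost surely resilient if and only if this holds for some $p>0$.
\end{corollary}

\begin{IEEEproof}
Put $\lambda_a=-p\lambda$, $\ln\mu=p\theta_1$ and $\lambda_a+\lambda_b=p\theta_2$. Then (\ref{cert}) becomes (\ref{pair}). The inequality $\lambda+\theta^T\rho<0$ says that some $\eta^*$ lies strictly between $\ln\mu/T_f$ and $\lambda_a-(\lambda_a+\lambda_b)/T_a$, which is (\ref{FD}). Now apply Theorem~\ref{T1}.
\end{IEEEproof}

\begin{remark}
Each $\Gamma_p^k$ is concave in $\rho$. Hence the budgets at which resilience fails form a union of at most $n$ convex sets, and one convex set in the irreducible case. With the average dwell-time costs, Theorem~\ref{T1} is a blockwise converse to the theorem of \cite{HM} for linear systems.
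\end{remark}

The next three subsections prove Theorem~\ref{T1}. We often concatenate pure strategies, choosing the next one according to the current direction $x/\|x\|$. Each requirement on that choice is a strict lower bound on a quantity that is lower semicontinuous in the direction. By compactness of the sphere, finitely many strategies suffice, so the choice can be made Borel.

\subsection{Certificates and the Penalized Exponent}

\begin{lemma}\label{L1}
Given a certificate of degree $p$, there is a constant $C$ such that every $(\rho,\nu)$-admissible strategy satisfies
\begin{equation}
\E[\|\Phi(t,s)v\|^p\,|\,\mathcal F_s]\le Ce^{p\theta^T\nu}e^{p(\lambda+\theta^T\rho)(t-s)}\|v\|^p \label{upper}
\end{equation}
for $s\le t$ and all bounded $\mathcal F_s$-measurable $v$.
\end{lemma}

\begin{IEEEproof}
Consider
\[
M(t)=e^{-p[\lambda(t-s)+\theta^Tc(s,t)]}V_{\delta(t^-),r(t)}(\Phi(t,s)v).
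\]
By (\ref{jump}), a switch of $\delta$ cannot increase $M$. If it coincides with a jump of $r$, the jump of $r$ is counted first. The compensated jumps of $r$ contribute a martingale, since their integrands are predictable and bounded on bounded intervals. The remaining drift is nonpositive by (\ref{flow}). Thus $\E[M(t)|\mathcal F_s]\le M(s)$. Use (\ref{budget}) and the fact that each $V_{m,r}(x)$ lies between positive multiples of $\|x\|^p$.
\end{IEEEproof}

We now drop the budget and charge the prices $\theta\ge0$ instead. Define
\begin{align*}
Z_\theta(s,t)&=\ln\|\Phi(t,s)\|-\theta^Tc(s,t),\\
z_\theta(t)&=\ln(\|x(t)\|/\|x(0)\|)-\theta^Tc(0,t),
\end{align*}
so that $z_\theta(t)-z_\theta(s)\le Z_\theta(s,t)$. For $p>0$, let $S_{p,\theta}(T)$ be the supremum of $\E e^{pZ_\theta(0,T)}$ over all pure strategies and initial conditions. By the Markov property, $S_{p,\theta}$ is submultiplicative. Hence
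\begin{equation}
\psi_p(\theta):=\lim_{T\to\infty}\frac{\ln S_{p,\theta}(T)}{pT}=\inf_{T>0}\frac{\ln S_{p,\theta}(T)}{pT}. \label{psi}
\end{equation}
The idle strategy and (\ref{growth}) give $|\psi_p|\le K$. The function $\psi_p$ is nonincreasing in $\theta$. By H\"older's inequality it is convex in $\theta$ and nondecreasing in $p$. Thus $\psi_0=\lim_{p\downarrow0}\psi_p$ is also convex and nonincreasing. For $p\ge0$, set
\[
G_p(\rho)=\inf_{\theta\ge0}\,[\psi_p(\theta)+\theta^T\rho].
\]
Interchanging infima shows that $G_p\downarrow G_0$ as $p\downarrow0$.

\begin{lemma}\label{L2}
If $p>0$ and $\lambda>\psi_p(\theta)$, there is a certificate of degree $p$ with parameters $(\lambda,\theta)$. Consequently $\Gamma_p\le G_p$ for all $p\ge0$.
\end{lemma}

\begin{IEEEproof}
We use a value function, as is usual in converse theorems \cite{MP,Wirth,DRT}. Choose $T$ with $S_{p,\theta}(T)<e^{p\lambda T}$, and enlarge each $\mathcal A_{m,r}$ to its closed $\epsilon$-neighborhood. A Borel nearest-point map turns a strategy of the enlarged system into one of the original system and changes $\Phi(T,0)$ by $O(\epsilon)$. For small $\epsilon$, the strict inequality therefore persists. By submultiplicativity,
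\[
W_{m,r}(x)=\sup\E\int_0^\infty e^{-p[\lambda t+\theta^Tc(0,t)]}\|x(t)\|^p\,dt
\]
is at most $C\|x\|^p$. Here the supremum is over pure strategies of the enlarged system started at $(x,r,m)$.

The function $W_{m,r}$ is positive outside the origin and absolutely $p$-homogeneous. It is continuous, because $W_{m,r}$ is subadditive if $p\le1$ and $W_{m,r}^{1/p}$ is a norm if $p\ge1$. A strategy started from pattern $m'$ can be run from $m$ at an extra cost of at most $\kappa_{mm'}$. Hence $W$ satisfies (\ref{jump}).

Let $A'$ belong to the enlarged set $\mathcal A_{m,r}$. Keep the pattern $m$ on $[0,h)$, use $A'$ while the chain stays at $r$, and continue nearly optimally from time $h$. With $\omega=p(\lambda+\theta^T\ell_m)$, this gives
\begin{multline}
e^{\omega h}W_{m,r}(x)\ge(1+\gamma_{rr}h)W_{m,r}(e^{A'h}x)\\
+h\sum_{r'\ne r}\gamma_{rr'}W_{m,r'}(x)-o(h), \label{dpp}
\end{multline}
uniformly in $A'$ and in bounded $x$.

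Let $\varphi$ be a smooth probability density on $\R^{n\times n}$. Take its support so close to $I$ that every $Q$ in it is invertible and satisfies $\|QAQ^{-1}-A\|\le\epsilon$ whenever $\|A\|\le K$. Put
\[
V_{m,r}(x)=\int W_{m,r}(Qx)\varphi(Q)\,dQ.
\]
A change of variables shows that $V_{m,r}(Bx_0)$ is smooth in the invertible matrix $B$. Taking $B=I+(x-x_0)x_0^T/\|x_0\|^2$ shows that $V_{m,r}$ is smooth near each $x_0\neq0$. Homogeneity, positivity and (\ref{jump}) are inherited from $W$. Finally, for $A$ in the original set $\mathcal A_{m,r}$, apply (\ref{dpp}) at $Qx$ with $A'=QAQ^{-1}$, so that $e^{A'h}Qx=Qe^{Ah}x$. Integrating in $Q$ and letting $h\downarrow0$ gives (\ref{flow}).
\end{IEEEproof}

\subsection{Construction of Worst-Case Attacks}

In this subsection, (\ref{sys}) is irreducible. The first lemma transfers growth of the matrix norm to any given initial state.

\begin{lemma}\label{L3}
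For each $\theta\ge0$ there are $\alpha>0$ and $C_0$ with the following property. Let $T\ge1$, let $\sigma$ be a pure strategy with a given initial condition, and let $\phi:\R\to\R_+$ be nondecreasing. Then, from every initial condition, some pure strategy $\sigma'$ satisfies
\[
\E^{\sigma'}\phi(z_\theta(T)+C_0)\ge\alpha\,\E^{\sigma}\phi(Z_\theta(0,T-1)).
\]
\end{lemma}

\begin{IEEEproof}
Fix unit vectors $x,v$. Consider all products $\Pi=e^{t_jA_j}\cdots e^{t_1A_1}$ with $A_i\in\mathcal A_{m_i,r_i}$, $t_i>0$ and $\tau=\sum_it_i<1$. The span of the vectors $\Pi x$ is invariant, as one sees by differentiating an additional factor at time zero. It is therefore $\R^n$, and $v^T\Pi x\neq0$ for some $\Pi$.

Associate with this $\Pi$ a strategy of length $\tau$. On its $i$-th interval, of length $t_i$, it uses the pattern $m_i$, and it uses the matrix $A_i$ whenever $r(t)=r_i$. Let $h>0$ and $r'\in\mathcal S$. By Assumption~\ref{A1}, from any initial state the chain has positive probability of following the schedule $(r_i)$ outside a set of length $h$ and ending at $r(\tau)=r'$. On this event, $\|\Phi(\tau,0)-\Pi\|\le2Khe^K$. For small $h$, the quantity $|v^T\Phi(\tau,0)x|$ is then bounded away from zero, also for all nearby pairs $(x,v)$.

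By compactness, finitely many such strategies $\sigma_1,\dots,\sigma_J$, with lengths $\tau_j$, serve all pairs. For any matrix $M$, a top right singular vector $v$ satisfies $\|Mu\|\ge\|M\||v^Tu|$ for all $u$. Hence, for some $\alpha>0$,
\begin{equation}
\frac1J\sum_{j=1}^J\Pp^{\sigma_j}\{r(\tau_j)=r',\ \|Mx(\tau_j)\|\ge\alpha\|M\|\}\ge\alpha \label{connect}
\end{equation}
for all $M$, all $r'$ and all initial conditions with $\|x(0)\|=1$.

Let $r'$ be the initial chain state of $\sigma$. Run $\sigma_j$, then run $\sigma$ for time $T-1$ if $r(\tau_j)=r'$, and stay idle for the remaining time. Let $M$ be the transition matrix of the $\sigma$-phase and $Z$ its value of $Z_\theta(0,T-1)$. The additional costs are bounded, so $z_\theta(T)\ge Z-C_0$ on the event in (\ref{connect}). Given $r(\tau_j)=r'$, the pair $(M,Z)$ is independent of the past and its law does not depend on $j$. Condition on this pair, apply (\ref{connect}), and take the best $j$.
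\end{IEEEproof}

We also need a tail bound. Given $\theta\ge0$ and $\epsilon>0$, choose $p>0$ with $\psi_p(\theta)<\psi_0(\theta)+\epsilon/2$. By (\ref{psi}) and Markov's inequality, every pure strategy satisfies
\begin{equation}
\Pp\{Z_\theta(s,T)>\psi_0(\theta)(T-s)+\epsilon T\}\le Ce^{-p\epsilon T/2} \label{tail}
\end{equation}
for $0\le s\le T$, with $C$ independent of $s$, $T$ and the strategy.

\begin{lemma}\label{L4}
Let $\theta\ge0$ and $\epsilon>0$. For all large $t_1$, from every initial condition some pure strategy satisfies
\[
\Pp\{z_\theta(t_1)>(\psi_0(\theta)-\epsilon)t_1\}>1-\epsilon.
\]
\end{lemma}

\begin{IEEEproof}
Write $\psi=\psi_0(\theta)$ and $w(t)=z_\theta(t)-\psi t$. Take $\alpha$ from Lemma~\ref{L3} and fix $0<\zeta<\alpha\epsilon^2/40$.

\textbf{Step 1} (growth with probability one half). We claim that, for all large $T$, some pure strategy and initial condition give
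\[
\Pp\{Z_\theta(0,T)>(\psi-\zeta)T\}\ge1/2.
\]
Suppose that this fails for some large $T$. By (\ref{growth}) and (\ref{tail}), under every pure strategy $Z_\theta(0,T)/T$ is then stochastically dominated by one random variable $Y$. This variable takes the values $\psi-\zeta$, $\psi+\zeta/2$ and $K+\zeta$ with probabilities $1/2$, $1/2-\pi_T$ and $\pi_T$, where $\pi_T\to0$ as $T\to\infty$. Thus $\E Y<\psi$. But (\ref{psi}) gives
\[
\psi\le\psi_p(\theta)\le(pT)^{-1}\ln\E e^{pTY},
\]
and the right side tends to $\E Y$ as $p\downarrow0$. This is a contradiction.

\textbf{Step 2} (a successful run is never far behind). Let $T$ be a large integer. Apply Step 1 at time $T-1$, and Lemma~\ref{L3} with an indicator function $\phi$. From every initial condition we get a strategy with $\Pp\{w(T)>-2\zeta T\}\ge\alpha/2$. Moreover,
\[
w(j)\ge w(T)-[Z_\theta(j,T)-\psi(T-j)].
\]
A union bound using (\ref{tail}) therefore yields
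\begin{equation}
\Pp\{w(j)>-3\zeta T,\ j=0,1,\dots,T\}>\alpha/4. \label{tube}
\end{equation}
Since $w$ increases at rate at most $2K$, on this event $w\ge-3\zeta T-2K>-4\zeta T$ throughout $[0,T]$.

\textbf{Step 3} (restarts). A \emph{trial} runs the strategy in (\ref{tube}), with time and $w$ measured from the start of the trial. At the first $t<T$ at which that strategy would give $w(t^+)\le-4\zeta T$, the attacker goes idle instead, and the trial ends at the next integer time. If there is no such $t$, the trial ends at $T$.

The process $w$ is left-continuous, and going idle has bounded cost. Hence $w\ge-5\zeta T$ throughout every trial if $T$ is large. By (\ref{tube}), a trial has length $T$ with conditional probability at least $\alpha/4$.

Run trials in succession, and let $N_1$ be the number that start before $t_1\ge T$. At most $t_1/T+1$ of them have length $T$. Summing the conditional probabilities gives $(\alpha/4)\E N_1\le2t_1/T$. For the whole run, $w(t_1)\ge-5\zeta TN_1$. Markov's inequality now gives
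\[
\Pp\{w(t_1)\le-\epsilon t_1\}\le\frac{40\zeta}{\alpha\epsilon}<\epsilon.
\]
\end{IEEEproof}

It remains to return from prices to budgets. Fix $p\ge0$. Call $(g,\beta)\in\R\times\R^d$ \emph{achievable} if, for every $\epsilon>0$ and all large $T$, from every initial condition with $\|x(0)\|=1$ some pure strategy satisfies
\begin{equation}
\begin{aligned}
\E[\|x(T)\|^p1_{\mathcal E}]&>e^{p(g-\epsilon)T} &&\text{if }p>0,\\
\Pp(\mathcal E\cap\{\|x(T)\|>e^{(g-\epsilon)T}\})&>1-\epsilon &&\text{if }p=0,
\end{aligned}\label{ach}
\end{equation}
where $\mathcal E=\{c(0,T)\le(\beta+\epsilon\one)T\}$.

The set $\mathcal C_p$ of achievable pairs is closed and contains $(-K,0)$. It is preserved by decreasing $g$ or increasing $\beta$. It is convex, because two strategies can be run in succession for any given fractions of $T$.

\begin{lemma}\label{L5}
For every $p\ge0$ and $\rho>0$, $(G_p(\rho),\rho)\in\mathcal C_p$.
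\end{lemma}

\begin{IEEEproof}
\textbf{Step 1} (points of differentiability). Suppose that $\psi_p$ is differentiable at $\theta>0$, and put $\beta=-\nabla\psi_p(\theta)\ge0$. We show that
\begin{equation}
(\psi_p(\theta)+\theta^T\beta,\ \beta)\in\mathcal C_p. \label{exposed}
\end{equation}
The argument is the concentration step of the G\"artner--Ellis theorem \cite{DZ}. Given $\epsilon>0$, choose $h\in(0,1)$ so small that the $2d$ vectors $\theta'=\theta\pm he_i$ are positive and satisfy
\[
\psi_p(\theta')\le\psi_p(\theta)-(\theta'-\theta)^T\beta+h\epsilon/2.
\]
Let $\mathcal B$ be the event that $|c_i(0,T)-\beta_iT|>\epsilon T$ for some $i$. On $\mathcal B$, one of these vectors satisfies $(\theta'-\theta)^T(c(0,T)-\beta T)<-h\epsilon T$. Since $z_\theta(T)\le Z_{\theta'}(0,T)+(\theta'-\theta)^Tc(0,T)$, it follows that
\begin{equation}
z_\theta(T)-\psi_p(\theta)T\le Z_{\theta'}(0,T)-\psi_p(\theta')T-h\epsilon T/2. \label{tilt}
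\end{equation}
Denote the left side by $w$.

If $p>0$, then (\ref{psi}) and (\ref{tilt}) show that $\E[e^{pw}1_{\mathcal B}]\to0$ as $T\to\infty$, uniformly over pure strategies. On the other hand, $S_{p,\theta}(T-1)\ge e^{p\psi_p(\theta)(T-1)}$. Lemma~\ref{L3} with $\phi(u)=e^{pu}$ therefore gives a strategy with $\E e^{pw}\ge\alpha'$, where $\alpha'>0$ is independent of $T$ and of the initial condition. Thus $\E[e^{pw}1_{\mathcal B^c}]\ge\alpha'/2$ for large $T$.

If $p=0$, Lemma~\ref{L4} gives a strategy with $\Pp\{w>-h\epsilon T/4\}>1-\epsilon/4$. By (\ref{tail}) and (\ref{tilt}), the intersection of this event with $\mathcal B$ has probability tending to zero.

Outside $\mathcal B$, the event $\mathcal E$ holds and
\[
\ln\|x(T)\|\ge w+[\psi_p(\theta)+\theta^T\beta-\epsilon\theta^T\one]T.
\]
Since $\epsilon$ is arbitrary, (\ref{exposed}) follows in both cases.

\textbf{Step 2} (separation). Write $G=G_p(\rho)$ and suppose that $(G,\rho)\notin\mathcal C_p$. Then there are $u_0$, $u$ and $\eta>0$ such that
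\[
u_0g-u^T\beta\le u_0G-u^T\rho-\eta\quad\text{on }\mathcal C_p.
\]
Monotonicity of $\mathcal C_p$ forces $u_0\ge0$ and $u\ge0$. The point $(-K,0)$ excludes $u_0=0$, so we may take $u_0=1$. A finite convex function is differentiable almost everywhere. Choose a point of differentiability $\theta>u$ with $(\theta-u)^T\rho<\eta$. The pair $(g,\beta)$ in (\ref{exposed}) then satisfies
\[
g-u^T\beta\ge\psi_p(\theta)\ge G-\theta^T\rho>G-u^T\rho-\eta,
\]
a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{T1}}

\textbf{Step 1} (upper bounds). Markov's inequality, the Borel--Cantelli lemma at integer times and (\ref{growth}) give $\Lambda_0\le\Lambda_p$ for all $p>0$. Together with Lemmas~\ref{L1} and~\ref{L2}, this yields
\begin{equation}
\Lambda_p\le\Gamma_p\le G_p,\qquad p\ge0. \label{chain}
\end{equation}

\textbf{Step 2} (an admissible attack). Let the system be irreducible and let $g<G_p(\rho)$. By Lemma~\ref{L5}, a convex combination of $(G_p(\rho),\rho)$ and $(-K,0)$ gives $(g',\beta)\in\mathcal C_p$ with $g'>g$ and $0\le\beta<\rho$. Choose $\epsilon\in(0,1)$ such that $\beta+3\epsilon\one\le\rho$ and
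\[
\min\{g'-\epsilon,\ (1-\epsilon)(g'-\epsilon)-\epsilon K\}>g.
\]
Take the strategies in (\ref{ach}) for a large $T$. Modify each to go idle as soon as some component $c_i(0,t^+)$ would reach $(\beta_i+2\epsilon)T$. This changes nothing on $\mathcal E$. For large $T$, it ensures that $c(0,T)\le\rho T$ on every path.

Use these strategies on the successive intervals $[jT,(j+1)T)$. A window of length $\tau$ meets at most $\tau/T+2$ of them, so the attack is $(\rho,2T\rho)$-admissible. Put
\begin{equation}
Y_j=\ln\frac{\|\Phi((j+1)T,jT)x(jT)\|}{\|x(jT)\|}\in[-KT,KT]. \label{Y}
\end{equation}
If $p>0$, then $\E[e^{pY_j}|\mathcal F_{jT}]\ge e^{pgT}$, and hence $\E\|x(jT)\|^p\ge e^{pgjT}\|x(0)\|^p$. If $p=0$, then $\E[Y_j|\mathcal F_{jT}]\ge gT$. The strong law for bounded martingale differences then gives $\liminf_j(jT)^{-1}\ln\|x(jT)\|\ge g$ almost surely. By (\ref{growth}), both rate bounds extend to all times.

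Thus equality holds in (\ref{chain}) for irreducible systems, and the last assertion of the theorem is proved. In particular, $\Lambda^k_p=\Gamma^k_p=G^k_p$ for each block $k$.

\textbf{Step 3} (reducible systems). A pure strategy for block $k$ lifts to the full system, because a continuous surjection between compact metric spaces has a Borel section. Start with all components $x^{k'}$, $k'>k$, equal to zero. Then $x^k$ follows the block dynamics. Hence $\Lambda_p\ge\max_k\Gamma_p^k$ for all $p\ge0$.

Conversely, let $p>0$ and $g>\max_k\Gamma_p^k(\rho)$. Choose for each block a certificate with $\lambda+\theta^T\rho<g$. For a solution with $x(s)=v$,
\[
x^k(s+j)=\Phi^k(s+j,s)v^k+\sum_{i=1}^j\Phi^k(s+j,s+i)\xi_i,
\]
where $\Phi^k$ is the transition matrix of the block. The vector $\xi_i$ is $\mathcal F_{s+i}$-measurable and satisfies
\[
\|\xi_i\|\le e^K\sum_{k'>k}\|x^{k'}(s+i-1)\|.
\]
The $p$-th power of the norm of a sum of $j+1$ terms is at most $(j+1)^p$ times the sum of their $p$-th powers. Apply Lemma~\ref{L1} to each term and argue by downward induction on $k$. The polynomial factors are absorbed because all the certified rates are strictly below $g$. With (\ref{growth}), we obtain
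\begin{equation}
\E[\|\Phi(t,s)v\|^p\,|\,\mathcal F_s]\le C_\nu e^{pg(t-s)}\|v\|^p \label{full}
\end{equation}
for all $(\rho,\nu)$-admissible strategies. This proves (\ref{main}) for $p>0$.

Finally, as $p\downarrow0$,
\[
\Lambda_0\le\Lambda_p=\max_kG_p^k\ \downarrow\ \max_kG_0^k=\max_k\Gamma_0^k\le\Lambda_0.
\]
This proves the remaining assertions. \hfill$\blacksquare$

\subsection{Exact Dependence on the Burst Allowance}

In the blackout model, the factor $e^{p\theta^T\nu}$ in (\ref{upper}) is $\mu^{N_0}e^{(\lambda_a+\lambda_b)T_0}$, as in the estimate of \cite{FengHu}. Its exponential order cannot be improved.

\begin{theorem}\label{T2}
Let (\ref{sys}) be irreducible, $p>0$ and $g>\Lambda_p(\rho)$. Let $R(\nu)$ be the supremum of $p^{-1}\ln\E\|x(t)\|^p-gt$ over all $t\ge0$, all initial conditions with $\|x(0)\|=1$ and all $(\rho,\nu)$-admissible strategies. Then, for every $\nu>0$,
\[
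\lim_{h\to\infty}\frac{R(h\nu)}h=\Theta:=\inf\theta^T\nu,
\]
where the infimum is over the certificates of degree $p$ with $\lambda+\theta^T\rho\le g$.
\end{theorem}

\begin{IEEEproof}
Such certificates exist by Theorem~\ref{T1}, and Lemma~\ref{L1} gives the upper bound. Since $R(h\nu)\ge0$ for large $h$, we may assume that $\Theta>0$.

Minimize $\theta^T\nu$ over $\theta\ge0$ subject to $\psi_p(\theta)+\theta^T\rho\le g$. This convex program is strictly feasible, since $G_p(\rho)<g$. Each feasible point is a limit of strictly feasible points, and these have certificates by Lemma~\ref{L2}. The optimal value is therefore at least $\Theta$. Strong duality under Slater's condition gives $\tau\ge0$ with
\[
\theta^T\nu+\tau[\psi_p(\theta)+\theta^T\rho-g]\ge\Theta\quad\text{for all }\theta\ge0.
\]
Taking $\theta=0$ shows that $\tau>0$. Hence $\Lambda_p(\rho+\nu/\tau)\ge g+\Theta/\tau$.

For $\epsilon>0$, Theorem~\ref{T1} gives a $(\rho+\nu/\tau,\nu_0)$-admissible strategy with $p^{-1}\ln\E\|x(t)\|^p\ge(g+\Theta/\tau-\epsilon)t$ for all large $t$. Choose $h_0$ with $h_0\nu\ge\nu_0+\kappa_{m0}$ for all $m$. Run this strategy until time $(h-h_0)\tau$ and then go idle. The resulting attack is $(\rho,h\nu)$-admissible. Thus $R(h\nu)\ge(\Theta-\epsilon\tau)(h-h_0)$ for large $h$.
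\end{IEEEproof}

\subsection{A Complete Hierarchy of LMIs}

Sums of squares are a standard tool for switched systems \cite{PJ}. We use Reznick's theorem \cite{Rez}: if a form $P$ is positive outside the origin, then $\|x\|^{2i}P$ is a sum of squares for all large $i$.

Suppose that each $\mathcal A_{m,r}$ is a finite set or a polytope. For forms $P_{m,r}$ of degree $2j$, consider
\begin{subequations}\label{sos}
\begin{gather}
P_{m,r}-\|x\|^{2j},\qquad e^{p\theta^T\kappa_{mm'}}P_{m,r}-P_{m',r}, \label{sos1}\\
\begin{split}
&\|x\|^2\Big[p(\lambda+\theta^T\ell_m)P_{m,r}-\sum_{r'}\gamma_{rr'}P_{m,r'}\\
&\qquad-\nabla P_{m,r}^TAx\Big]+(2j-p)(x^TAx)P_{m,r},
\end{split}\label{sos2}
\end{gather}
\end{subequations}
where $A$ runs over the elements or vertices of $\mathcal A_{m,r}$. For fixed $(j,p,\lambda,\theta)$, the requirement that all these forms be sums of squares is an LMI.

\begin{theorem}\label{T3}
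Let each $\mathcal A_{m,r}$ be a finite set or a polytope, and let $p>0$. Then $\Gamma_p(\rho)$ is the infimum of $\lambda+\theta^T\rho$ over all $j$, $\lambda$ and $\theta\ge0$ for which this LMI is feasible. Thus the system is $p$-resilient if and only if, for each block, some LMI of the hierarchy is feasible with $\lambda+\theta^T\rho<0$.
\end{theorem}

\begin{IEEEproof}
For $V_{m,r}=\|x\|^{p-2j}P_{m,r}$, nonnegativity of (\ref{sos1}) gives positivity and (\ref{jump}), and nonnegativity of (\ref{sos2}) is equivalent to (\ref{flow}). Hence a feasible LMI gives a certificate.

Conversely, take a certificate with parameters $(\lambda',\theta)$ and let $\lambda>\lambda'$. Scale it so that $V_{m,r}\ge1$ on the unit sphere. Put
\[
P_{m,r}(x)=b_j\int_{\|y\|=1}(x^Ty)^{2j}V_{m,r}(y)\,dy,
\]
where $b_j$ is chosen so that the function $1$ is mapped to $\|x\|^{2j}$. The forms (\ref{sos1}) are integrals of squares with nonnegative weights, so they are sums of squares.

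The kernel concentrates at $y=\pm x$, the operator commutes with rotations, and $V_{m,r}$ is even. Therefore $P_{m,r}\to V_{m,r}$ in $C^1$ on the sphere as $j\to\infty$. Since $\lambda>\lambda'$, the forms (\ref{sos2}) are positive outside the origin for large $j$. Replacing $(P_{m,r},j)$ by $(\|x\|^{2i}P_{m,r},j+i)$ multiplies every form in (\ref{sos}) by $\|x\|^{2i}$. Reznick's theorem gives feasibility, and the last assertion follows from Theorem~\ref{T1}.
\end{IEEEproof}

\subsection{Distributed Optimization with Non-Quadratic Costs}

Consider the closed loop of a smooth algorithm with fixed costs,
\begin{equation}
\dot x=F_{\delta(t),r(t)}(x),\qquad F_{m,r}\in C^1,\quad F_{m,r}(0)=0, \label{nl}
\end{equation}
and assume that its solutions exist for all $t\ge0$. Let $\Lambda_0$ refer to the linearization $\mathcal A_{m,r}=\{DF_{m,r}(0)\}$.

\begin{theorem}\label{T4}
Let $x(0)\neq0$ in (\ref{nl}).

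(i) Under every $(\rho,\nu)$-admissible attack, $\limsup_tt^{-1}\ln\|x(t)\|\le\Lambda_0(\rho)$ almost surely on the event $\{x(t)\to0\}$.

(ii) Let the linearization be irreducible and $g<\Lambda_0(\rho)$. For some $\nu$ independent of $x(0)$, there is a $(\rho,\nu)$-admissible attack with $\liminf_tt^{-1}\ln\|x(t)\|\ge g$ almost surely on that event. In particular, if $\Lambda_0(\rho)>0$, some admissible attack makes the probability of convergence zero.
\end{theorem}

\begin{IEEEproof}
By uniqueness, $x(t)$ never vanishes. Define $Y_j$ by (\ref{Y}), using the nonlinear state and the linearized transition matrix. For fixed $T$, Gronwall's inequality and (\ref{growth}) show that, on $\{x(t)\to0\}$,
\[
\ln\|x((j+1)T)\|-\ln\|x(jT)\|=Y_j+o(1).
\]

For (i), let $g>\Lambda_0(\rho)$ and choose $p>0$ with $\Lambda_p(\rho)<g$. Apply (\ref{full}) at a rate strictly between $\Lambda_p(\rho)$ and $g$. Jensen's inequality gives $\E[Y_j|\mathcal F_{jT}]\le gT$ if $T$ is large.

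For (ii), use the attack from Step 2 of the proof of Theorem~\ref{T1} with $p=0$, selecting the strategy on each interval from the nonlinear state $x(jT)$. Then $\E[Y_j|\mathcal F_{jT}]\ge gT$.

In both cases the strong law for bounded martingale differences gives the claim. The last assertion follows by taking $g>0$.
\end{IEEEproof}

Irreducibility holds in a standard case of the uncertain model (\ref{sector}). The algorithm of Kia, Cort\'es and Mart\'inez \cite{KCM}, with gains $k_1,k_2>0$ and $\sum_iv_i(0)=0$, is
\begin{equation}
\dot y=-k_1\nabla\tilde f(y)-k_2Ly-v,\qquad\dot v=k_1k_2Ly. \label{kcm}
\end{equation}
Here $L=\mathcal L_{r(t)}\otimes I_q$ without attack, where $\mathcal L_r$ is the Laplacian of digraph $r$, and $L=0$ during a blackout.

\begin{proposition}
Suppose that the digraphs are weight-balanced, their union is strongly connected, and $\iota<l$. Then the model (\ref{sector}) of (\ref{kcm}) on the subspace $\sum_iv_i=0$ is irreducible. Hence, for this model, conditions (\ref{FD}) and (\ref{pair}) are necessary and sufficient without any decomposition.
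\end{proposition}

\begin{IEEEproof}
The common equilibrium is $y_i=y^*$, $v_i=-k_1\nabla f_i(y^*)$. In error coordinates, let $U\neq\{0\}$ be invariant. Each matrix maps $(0,v)$ to $(-v,0)$, so $U$ contains a vector with some $y_i\ne0$.

Taking differences over $H$ shows that $U$ is invariant under $(y,v)\mapsto(Dy,0)$ for every symmetric block diagonal $D$. Thus $U$ contains the whole coordinate space of $y_i$. If some digraph has an edge from $i$ to $j$, its attack-free matrix produces a vector of $U$ with $y_j\ne0$. By strong connectivity, $U$ contains every $(y,0)$, and hence every $(0,(\mathcal L_r\otimes I_q)y)$. Since $\sum_r\mathcal L_r$ has range $\one^\perp$, the subspace $U$ is the whole space.
\end{IEEEproof}

\section{Examples}

Two exactly solvable blackout examples, with $T_a>1$, show that neither the decomposition nor the attacker's observation of the chain can be removed from Theorem~\ref{T1}.

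\textit{Case 1: one pair of Lyapunov functions is not enough.} Let $|\mathcal S|=1$, $0<\epsilon<1$, and
\[
A_0=\begin{bmatrix}-1&1\\0&-\epsilon\end{bmatrix},\qquad A_1=\begin{bmatrix}1&1\\0&-\epsilon\end{bmatrix}.
\]
The two scalar blocks give $\Lambda_p=\max\{2/T_a-1,-\epsilon\}$. The system is therefore resilient exactly when $T_a>2$.

Suppose that a single pair of positive definite, radially unbounded functions on $\R^2$, homogeneous or not, satisfies (\ref{FD}) and (\ref{pair}). Consider the signal that is idle until time $(1-1/T_a)t$ and then attacks until time $t$. Along it, (\ref{FD}) and (\ref{pair}) bound $x(t)$ uniformly in $t$. However, the initial state $(1/(1-\epsilon),1)^T$ gives
\[
x_1(t)\ge e^{[1/T_a-\epsilon(1-1/T_a)]t}.
\]
A single pair thus requires $T_a\ge1+1/\epsilon$, which exceeds the true threshold by an arbitrarily large factor. The reason is that it also protects against an attacker who saves up its budget, and (\ref{budget}) forbids such saving.

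\textit{Case 2: observing the digraph helps the attacker.} A link is up with stationary probability $\pi\in(0,1)$ and fails at rate $\gamma$. Let $\dot x=-x$ when the link is up and not jammed, and $\dot x=ax$, $a>0$, otherwise. Then
\begin{gather*}
\Lambda_0=a-(1+a)(\pi-J),\\
J=\min\Big\{\pi,\ \frac1{T_a},\ \frac\pi{T_a}+\frac{1-\pi}{\gamma T_f}\Big\}.
\end{gather*}
Here $J$ is the supremum of the long-run fraction of time during which the link is both up and jammed.

The first two upper bounds on this fraction are immediate. For the third, let $u(t)$ indicate that the link is up. Its drift is $-\gamma(u-\pi)/(1-\pi)$, and its net change during one attack is at least $-1$. The martingale strong law gives
\[
\int_0^t\delta(s)(u(s)-\pi)\,ds\le\frac{(1-\pi)t}{\gamma T_f}+o(t).
\]
For the lower bound, consider never jamming, always jamming, and jamming exactly while the link is up. These policies have cost rates $(0,0)$, $(0,1)$ and $(\pi\gamma,\pi)$, and give the fractions $0$, $\pi$ and $\pi$. Their best convex combination within the budget gives $J$. Step 2 of the proof of Theorem~\ref{T1} approaches this value by admissible attacks.

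An attacker who acts independently of the link obtains at most $\pi/T_a<J$. Conditions (\ref{FD}) are therefore not necessary for resilience against such an attacker.

\section{Conclusion}

For uncertain linear closed loops over irreducible Markovian digraphs, the Lyapunov conditions on attack frequency and duration characterize resilience against an adaptive attacker, once they are applied to each irreducible block. They give the exact almost sure and moment exponents. For irreducible loops, they also give the exact exponential order of the moment overshoot.

For a fixed non-quadratic cost, the exact result concerns the asymptotic rate, and the global test remains only sufficient. We have not bounded the degree needed in the LMI hierarchy. Sampled-data and event-triggered implementations are outside the model.

\end{document}
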